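# How Strong Can Communities Be? Worst-Case Edge Removal Against Arbitrary Detection Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alim, Kuhnle and Thai asked how many edges must be removed to break the communities found by an arbitrary detection algorithm. We study the worst case over networks, for algorithms that output a partition and may take unlimited time. Fix $\epsilon>0$. For every algorithm there is a network with $n$ nodes, $m$ edges and modularity at least $1-\epsilon$ on which a small removal leaves the reported low-conductance communities almost uncorrelated with every new community, apart from exceptions that carry modularity at most $\epsilon$. Against a deterministic algorithm, $O(1)$ edges suffice. Against a randomized one, $O(\sqrt m)$ edges suffice with probability $1-\epsilon$ if the attacker sees the random bits, and $O(m/\log n)$ edges if it does not. Conversely, we give a randomized polynomial-time algorithm that, on every large network and with any prescribed probability below one, withstands $\Omega(\sqrt m/\log n)$ and $\Omega(m/\log n)$ edge changes in these two settings. Its expected modularity is within $0.43$ of the optimum, and other parameter choices bring it close to $1$ when the optimum is close to $1$. The last attack bound is therefore tight up to a constant, and the middle one up to a logarithm.**

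## I. Introduction

Routing, worm containment and recommendation schemes often run a community detection algorithm and then rely on its output. If a few failed links can replace that output by an unrelated one, these schemes inherit the weakness. Alim, Kuhnle and Thai [2] formalized this concern as Broken Community Assessment: given a detection algorithm, remove as few edges as possible so that its communities are broken. They attacked two algorithms with balanced cuts and found that a modest fraction of the edges was often enough.

Their experiments leave open where the weakness comes from. It might be a defect of the algorithms tested, or of networks whose communities contain sparse cuts. In either case a better algorithm could have strong communities. This raises the question we study: is there any algorithm whose communities survive the removal of a small constant fraction of the edges on every highly modular network?

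The question is difficult because the algorithm is unrestricted. It may use node names, anticipate the attack, and give up modularity in exchange for stability. We show that the answer is nevertheless no. The number of edges needed depends on what the attacker knows, as Table I shows.

TABLE I: Worst-case number of edges needed to break communities. Constants depend on the accuracy parameters.

| Chosen with knowledge of the random bits | Enough against every algorithm | Withstood by one algorithm on all networks |
|---|---|---|
| Network and removed edges | $O(1)$ | – |
| Removed edges only | $O(\sqrt m)$ | $\Omega(\sqrt m/\log n)$ |
| Neither | $O(m/\log n)$ | $\Omega(m/\log n)$ |

Our contributions are the following.

- We construct bounded-degree networks that give the first two attacks (Theorem 1). In these networks, cutting a large community into balanced pieces takes $\Omega(m)$ edges, so the weakness does not come from sparse cuts.
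- We obtain the third attack on regular networks of logarithmic degree (Theorem 2).
- We give a polynomial-time algorithm that achieves the last column (Theorem 3). Its additive error for modularity can be made $0.423+o(1)$, against $0.42084$ for the algorithm of [16], which has no robustness guarantee.

Section II sets up the framework. Sections III and IV prove the attacks, and Section V presents the algorithm. Section VI discusses related work and Section VII concludes.

## II. A framework for community strength

### A. Network Model and Problem Definition

A network is a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges. Let $e(X,Y)$ count the ordered pairs $(u,v)\in X\times Y$ with $uv\in E$. For $C\subseteq V$, put

$$p(C)=\frac{|C|}{n},\qquad w(C)=\frac{e(C,V)}{2m},\qquad \varphi(C)=\frac{e(C,V\setminus C)}{2m\,w(C)(1-w(C))}.$$

We call $w(C)$ the *volume* and $\varphi(C)$ the *conductance*, and set $\varphi(C)=1$ if $w(C)\in\{0,1\}$. The modularity contributed by $C$ is

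$$q(C)=\frac{e(C,C)}{2m}-w(C)^2=w(C)(1-w(C))(1-\varphi(C)).$$

A partition $\mathscr C$ has modularity $q(\mathscr C)=\sum_{C\in\mathscr C}q(C)$, and $q^*(G)$ is the maximum over partitions. A *detection algorithm* $\mathscr A$ is any map that takes a graph on $V$, and possibly random bits, to a partition of $V$.

Inner products of functions on a finite set are taken under the uniform probability measure. Put $u_C=1_C-p(C)$ and $\sigma(C)=\|u_C\|$, so that $\sigma(C)^2=p(C)(1-p(C))$. Define

$$\operatorname{corr}(C,C')=\frac{\langle u_C,u_{C'}\rangle}{\sigma(C)\sigma(C')},$$

with value $0$ if the denominator vanishes. For a proper nonempty $C'$, we have $\langle u_C,u_{C'}\rangle=\sigma(C')^2\big(\Pr[C\mid C']-\Pr[C\mid V\setminus C']\big)$. Hence, whenever $\sigma(C)>0$,

$$|\operatorname{corr}(C,C')|\le \sigma(C')/\sigma(C). \tag{1}$$

**Definition.** (Erased Community) A set $C$ is *$\gamma$-erased* in a partition $\mathscr C'$ if $\operatorname{corr}(C,C')^2\le\gamma$ for every $C'\in\mathscr C'$.

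In [2], $C$ is broken with strictness $\gamma$ if no new community $C'\subset C$ has $|C'|>\gamma|C|$. For $C'\subset C\ne V$ we have $\operatorname{corr}(C,C')^2\ge(1-p(C))|C'|/|C|$. So a $\gamma$-erased community is broken with strictness $\gamma/(1-p(C))$, and our attacks apply to that notion too. The converse fails, since a community that absorbs one outside node is broken in the sense of [2]. Our robustness guarantee concerns erasure.

**Definition.** (Defeat) A set $S\subseteq E$ *$\epsilon$-defeats* $\mathscr A$ on $G$ if the communities $C\in\mathscr A(G)$ that are not $(\varphi(C)+\epsilon)$-erased in $\mathscr A(G-S)$ contribute at most $\epsilon$ to the modularity in total.

The term $\varphi(C)$ accounts for padding. An algorithm can add a fixed set of nodes to a community, which keeps some correlation under any attack but raises the conductance. For accurate algorithms the term is negligible.

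**Lemma 1.** *If $q(\mathscr A(G))\ge1-\epsilon$ and $S$ $\epsilon$-defeats $\mathscr A$ on $G$, then the communities that are not $2\sqrt\epsilon$-erased have total volume at most $3\sqrt\epsilon$.*

*Proof:* The numbers $w(C)-q(C)$ are nonnegative and sum to at most $\epsilon$. If $\varphi(C)>\sqrt\epsilon$, then $w(C)-q(C)\ge\sqrt\epsilon\,w(C)$, so such communities have total volume at most $\sqrt\epsilon$. Those that are not $(\varphi(C)+\epsilon)$-erased have total volume at most $2\epsilon$. All others are $(\sqrt\epsilon+\epsilon)$-erased. ■

### B. Hypercontractivity

Both constructions use the Bonami–Beckner inequality [21, Ch. 9]. For $0\le\rho\le1$, let $T_\rho$ be the operator on functions on $\mathbb F_2^d$ that multiplies each character of degree $i$ by $\rho^i$. Then

$$\langle f,T_\rho f\rangle\le\|f\|_{1+\rho}^2. \tag{2}$$

## III. Attacks that see the random bits

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are constants $K$ and $h$ with the following property. For every large multiple $n$ of $h$, there is a family $\mathscr F$ of $n$-node graphs, each with maximum degree at most $K$ and $q^*\ge1-\epsilon$, such that:*

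*(a) For every deterministic $\mathscr A$ there is a graph $G\in\mathscr F$ on which some set of at most $K$ edges $\epsilon$-defeats $\mathscr A$.*

*(b) For every randomized $\mathscr A$ there is a graph $G\in\mathscr F$ on which, with probability at least $1-\epsilon$ over the random bits, some set of at most $K\sqrt m$ edges $\epsilon$-defeats $\mathscr A$. Both runs use the same bits, and the set may depend on them.*

The nodes will have hidden positions in a symmetric space. The graph determines the positions only up to symmetry, and any useful partition must break that symmetry. We find networks that differ at few nodes but on which the algorithm breaks it in every possible way. Removing the edges at those nodes gives one common subgraph, whose partition cannot resemble all of theirs.

### A. The Networks

**Parameters.** Make the following choices in order.

- Take $\ell$ with $2^{-\ell}\le\epsilon/3$, and put $\tau=\epsilon/(3\ell)$.
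- Take $\mu\in(0,\epsilon/4]$ with $(2\mu)^\tau\le\epsilon/2$. Put $M=\lfloor1/\mu\rfloor$, $M'=2/(\epsilon\mu)$ and $\eta=\epsilon^2\mu/48$.
- Take $D$ with $(1-2\tau)^D\le\eta$, and then a power of two $r\ge\max\{\ell,\,MM'D/\eta^2\}$.
- Take $\kappa\in(0,\eta]$ sufficiently small in terms of all these constants.

Let $\Omega=\mathbb F_2^r$ and $h=2^r$. Let $\Gamma$ be the group generated by the translations of $\Omega$ and the cyclic shift of its coordinates. Its order $r2^r$ is a power of two. The kernel

$$T(x,y)=\tau^{|x-y|}(1-\tau)^{r-|x-y|},$$

where $|x-y|$ is the Hamming distance, is $\Gamma$-invariant. It represents the operator $T=T_{1-2\tau}$.

**Construction.** Let $V=[N]\times\Omega$, so that $n=Nh$. We first fix a host graph $F$ on $V$ whose edges carry marks in $[0,1]$. Let $e_t(X,Y)$ count as $e(X,Y)$ does, using the edges of $F$ with mark at most $t$. Given $\zeta>0$, there is a constant $\Delta$ such that, for large $n$, we can choose $F$ with maximum degree at most $2\Delta$ and

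$$\big|e_t(X,Y)-t\Delta|X||Y|/n\big|\le\zeta\Delta n \tag{3}$$

for all $X,Y\subseteq V$ and all $r+1$ values $t$ of the kernel.

To see this, take $G(n,\Delta/n)$ with independent uniform marks. By Bernstein's inequality, $e_t(X,Y)$ deviates from its mean by $\zeta\Delta n/4$ with probability $\exp(-\Omega(\zeta^2\Delta n))$. For large $\Delta$ this permits a union bound over the $(r+1)4^n$ choices. Then delete the edges at nodes of degree above $2\Delta$. For large $\Delta$, Markov's inequality shows that there are at most $\zeta\Delta n/8$ of them with probability at least $1/2$. This gives (3).

For $\omega\in\Gamma^N$, give node $(i,x)$ the *position* $\theta_\omega(i,x)=\omega_ix$. Every position holds exactly $N$ nodes, one for each $i$. Let $G_\omega$ consist of the edges $uv$ of $F$ whose mark is at most $T(\theta_\omega(u),\theta_\omega(v))$, and put $\mathscr F=\{G_\omega:\omega\in\Gamma^N\}$. With $g\omega=(g\omega_1,\dots,g\omega_N)$, we have

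$$G_{g\omega}=G_\omega\qquad(g\in\Gamma). \tag{4}$$

For $C\subseteq V$, let $f_C(x)$ be the fraction of the nodes at position $x$ that belong to $C$. Summing (3) over the $h^2$ pairs of positions shows that in $G_\omega$,

$$\big|e(X,Y)/(\Delta N)-\langle f_X,Tf_Y\rangle\big|\le h^3\zeta.$$

Choose $\zeta$ so small that every $G_\omega$ has $m\ge\Delta N/4$ and

$$\Big|\frac{e(X,Y)}{2m}-\langle f_X,Tf_Y\rangle\Big|\le\kappa\qquad\text{for all }X,Y\subseteq V. \tag{5}$$

In particular, $|w(C)-p(C)|\le\kappa$. Call $C$ *major* if $\mu\le p(C)\le1-\mu$.

**Lemma 2.** *Every $G_\omega$ has the following properties.*

*(i) $q^*(G_\omega)\ge1-\epsilon$.*

*(ii) In any partition, any collection of non-major communities contributes at most $\epsilon$ to the modularity.*

*(iii) Any two disjoint sets of at least $\mu n/3$ nodes are joined by $\Omega(m)$ edges.*

*Proof:* (i) Group the nodes by the first $\ell$ coordinates of their positions. By (5), the modularity is at least $(1-\tau)^\ell-2^{-\ell}-(2^\ell+1)\kappa\ge1-\epsilon$.

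(ii) Merge the communities with $p(C)<\mu$ greedily into at most $1/\mu+1$ groups $X$, each with $p(X)\le2\mu$. By (2),

$$\langle f_X,Tf_X\rangle\le p(X)^{1/(1-\tau)}\le p(X)(2\mu)^\tau.$$

So these communities contain at most a fraction $\epsilon/2+(1/\mu+1)\kappa$ of the edges. At most one community has $p(C)>1-\mu$, and it has $q(C)\le1-w(C)\le\mu+\kappa$. The total is at most $\epsilon$.

(iii) Since $T(x,y)\ge\tau^r$, we have $\langle f_X,Tf_Y\rangle\ge h\tau^rp(X)p(Y)$. Apply (5). ■

By (iii), a balanced cut of a single major community, as used by the heuristic of [2], removes $\Omega(m)$ edges.

### B. From Symmetry to Erased Communities

Let $L$ be the span of the characters of $\Omega$ of degrees $1,\dots,D$. The group $\Gamma$ acts orthogonally on $L$ by $(gf)(x)=f(g^{-1}x)$. For $a,b$ in the unit ball $\mathbb B$ of $L$ and a uniform $g\in\Gamma$,

$$\mathbb E\langle ga,b\rangle^2\le D/r. \tag{6}$$

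Indeed, fix the cyclic shift $s$ and average over translations. The cross terms cancel, leaving $\sum_z\hat a(s^{-1}z)^2\,\hat b(z)^2$. A given nonzero vector is carried to $z$ by at most $|z|\le D$ of the $r$ shifts, and (6) follows.

Fix a deterministic algorithm $\mathscr A$. Let $a_\omega(C)\in\mathbb B$ be the orthogonal projection of $f_C$ onto $L$, computed with the positions $\theta_\omega$. List the major communities of $\mathscr A(G_\omega)$ in order of their least node. Let $\Phi(\omega)\in\mathbb B^M$ be the list of their vectors $a_\omega(C)$, padded with zeros. By (4), $\Phi(g\omega)=g\Phi(\omega)$.

Fix a finite $\Gamma$-invariant set $\mathscr N\subset\mathbb B^M$ that approximates every point of $\mathbb B^M$ to within $\eta$ in each of the $M$ entries. This set depends only on $\epsilon$. Choose such an approximation $\chi(\omega)\in\mathscr N$ of $\Phi(\omega)$ for one $\omega$ in each orbit. Since $\Gamma$ acts freely on $\Gamma^N$, we can extend the choice so that

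$$\chi(g\omega)=g\chi(\omega).$$

**Lemma 3.** *Let $c\in\mathscr N$ and $I\subseteq[N]$, with $|I|\le\eta N$. Suppose that points $\omega^g\in\Gamma^N$, one for each $g\in\Gamma$, agree outside $I$ and satisfy $\chi(\omega^g)=gc$. Then, for some $g$, a set of at most $2\Delta h|I|$ edges $\epsilon$-defeats $\mathscr A$ on $G_{\omega^g}$.*

*Proof:* Remove all edges that meet $I\times\Omega$. There are at most $2\Delta h|I|$ of them, and the remaining graph $G'$ is the same for every $g$.

Call $C'\in\mathscr A(G')$ *visible* if $\sigma(C')^2\ge\epsilon\mu/2$. There are at most $M'$ visible communities. Put $b(C')=a_{\omega^1}(C')$, where $1$ is the identity of $\Gamma$. By (6), there is a $g$ with

$$\sum_{j\le M}\ \sum_{C'\text{ visible}}\langle gc_j,b(C')\rangle^2\le MM'D/r\le\eta^2.$$

Fix this $g$, work in $G_{\omega^g}$, and write $a=a_{\omega^g}$ and $\theta=\theta_{\omega^g}$. By Lemma 2(ii), it suffices to show that $\operatorname{corr}(C,C')^2\le\varphi+\epsilon$ for every major $C\in\mathscr A(G_{\omega^g})$ and every $C'\in\mathscr A(G')$. Here $\varphi=\varphi(C)$, and we may assume $\varphi+\epsilon<1$.

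Write $\sigma=\sigma(C)$ and $\sigma'=\sigma(C')$, so that $\sigma^2\ge\mu/2$. If $C'$ is not visible, (1) gives $\operatorname{corr}(C,C')^2<\epsilon$. So let $C'$ be visible.

The vector $a(C)$ is within $\eta$ of some $gc_j$. Replacing $\omega^1$ by $\omega^g$ changes $f_{C'}$ by at most $|I|/N$ at each position, so $a(C')$ is within $\eta$ of $b(C')$. Therefore

$$|\langle a(C),a(C')\rangle|\le3\eta.$$

The map $f\mapsto f\circ\theta$ is an isometry, and $a(C)\circ\theta$ is the orthogonal projection of $u_C$ onto the image of $L$. The same holds for $C'$. Splitting $u_C$ into this projection and the remainder gives

$$|\langle u_C,u_{C'}\rangle|\le3\eta+\sigma'\sqrt{\sigma^2-\|a(C)\|^2}. \tag{7}$$

By the choice of $D$, $\langle f_C,Tf_C\rangle\le p(C)^2+\|a(C)\|^2+\eta$. Using (5) twice,

$$\sigma^2-\|a(C)\|^2\le\langle f_C,T(1-f_C)\rangle+\eta\le\frac{e(C,V\setminus C)}{2m}+2\eta\le\varphi\sigma^2+3\eta.$$

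Substituting in (7),

$$|\operatorname{corr}(C,C')|\le\frac{6\eta}{\mu\sqrt\epsilon}+\sqrt{\varphi+\frac{6\eta}{\mu}}\le\frac\epsilon8+\sqrt{\varphi+\frac\epsilon2}.$$

The square of the right side is at most $\varphi+\epsilon$. ■

### C. Randomized Algorithms

*Proof of Theorem 1(b):* First fix the random bits, so that $\mathscr A$ is deterministic. Put

$$t=|\Gamma|\sqrt{\tfrac N2\ln(|\mathscr N|/\epsilon)}.$$

Then $t\le\eta N$ for large $N$. Let $\mathscr U$ be the set of $\omega$ such that no set of at most $2\Delta ht$ edges $\epsilon$-defeats $\mathscr A$ on $G_\omega$. We claim that $\mathscr U$ has uniform measure at most $\epsilon$.

Suppose not. Then for some $c$, the set $\mathscr U\cap\chi^{-1}(c)$ has measure at least $\epsilon/|\mathscr N|$. By (4), $\mathscr U$ is $\Gamma$-invariant, so all the sets $\mathscr U_g=\mathscr U\cap\chi^{-1}(gc)$ have the same measure.

Let $d_g(\omega)$ be the Hamming distance in $\Gamma^N$ from $\omega$ to $\mathscr U_g$. It changes by at most one when one coordinate changes. McDiarmid's inequality gives

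$$\epsilon/|\mathscr N|\le\Pr[d_g=0]\le\exp\big(-2(\mathbb Ed_g)^2/N\big).$$

Thus $\mathbb Ed_g\le t/|\Gamma|$, and some $\omega$ has $\sum_gd_g(\omega)\le t$. Let $\omega^g$ be a point of $\mathscr U_g$ nearest to this $\omega$. These points agree outside a set of at most $t$ coordinates. By Lemma 3 one of them lies outside $\mathscr U$, a contradiction.

The claim holds for every choice of bits. By averaging, some fixed $\omega$ lies outside $\mathscr U$ with probability at least $1-\epsilon$ over the bits. Finally, $2\Delta ht=O(\sqrt N)=O(\sqrt m)$. ■

### D. Deterministic Algorithms

We now replace concentration of measure by topology. Let $E\Gamma$ be a contractible free $\Gamma$-CW complex with finitely many cells in each dimension. We use the following published result.

**Fact** (Jackowski [13], using Carlsson's theorem [5])**.** *If $\Gamma$ is a finite group of prime-power order and $\Sigma$ is a compact $\Gamma$-space that admits an equivariant map $E\Gamma\to\Sigma$, then $\Sigma$ has a fixed point.*

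We need a finite-dimensional consequence. It is a known type of Borsuk–Ulam theorem (see [3]), and we include the deduction.

**Lemma 4.** *Let $W$ be a finite-dimensional orthogonal representation of $\Gamma$ with no nonzero fixed vector. There is a $j$ such that every equivariant continuous map from a $(j-1)$-connected $\Gamma$-space to $W$ has a zero.*

*Proof:* We may assume $W\ne0$. Embedding $W$ diagonally in $W^3$, we may also assume that its unit sphere $\Sigma$ is simply connected. The $j$-skeleton $E_j$ of $E\Gamma$ is free, so it maps equivariantly into every $(j-1)$-connected $\Gamma$-space. If the lemma fails, there is therefore an equivariant map $E_j\to\Sigma$ for every $j$.

Let $H_j$ be the nonempty set of equivariant homotopy classes of maps $E_j\to\Sigma$ that extend to $E_{j+1}$. The set $H_0$ has one element. Two members of $H_j$ with the same restriction to $E_{j-1}$ have a difference cocycle, and they coincide if its class in $H^j(\Gamma;\pi_j(\Sigma))$ is zero. This group is finite for $j\ge1$, because $\Gamma$ is finite and $\pi_j(\Sigma)$ is finitely generated. Hence the fibres of $H_j\to H_{j-1}$ are finite, and so is every $H_j$.

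König's lemma now gives a compatible sequence of classes. Homotopy extension turns it into an equivariant map $E\Gamma\to\Sigma$. Since $\Sigma$ has no fixed point, this contradicts the Fact. ■

*Proof of Theorem 1(a):* Let $W$ be the orthogonal complement of the $\Gamma$-invariant vectors in $\mathbb R^{\mathscr N}$, and take $j$ from Lemma 4. This $j$ depends only on $\epsilon$.

Let $Z$ be the product of $N$ simplices, each with vertex set $\Gamma$. A point $z\in Z$ is a product distribution on $\Gamma^N$, and $\Gamma$ acts on $Z$ by left multiplication. Since $Z$ is a convex polytope, its $j$-skeleton is $(j-1)$-connected. For $z$ in this skeleton, at most $j$ of the $N$ factors are not point masses.

Let $\psi(z)\in\mathbb R^{\mathscr N}$ be the law of $\chi(\omega)$ when $\omega\sim z$. This map is continuous and equivariant. By Lemma 4, its projection to $W$ vanishes at some $z$ in the $j$-skeleton. Then $\psi(z)$ is $\Gamma$-invariant, so for some $c$ every $gc$ has positive probability.

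For each $g$, choose $\omega^g$ in the support of $z$ with $\chi(\omega^g)=gc$. These points agree outside at most $j$ coordinates. For $N\ge j/\eta$, Lemma 3 gives a defeating set of at most $2\Delta hj$ edges. ■

## IV. Attacks that do not see the random bits

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is a constant $K$ with the following property. Let $n$ be a large power of two and let $\mathscr A$ be any randomized algorithm. There are a regular $n$-node graph $G$ of degree $(1+o(1))\log_2n$ with $q^*(G)\ge1-\epsilon$, and a set $S$ of at most $Km/\log n$ edges, such that $G-S$ is connected and $S$ $\epsilon$-defeats $\mathscr A$ on $G$ with probability at least $1-\epsilon$. This holds however the random bits of the two runs are coupled.*

*Proof:* We choose $G$ and $S$ at random and show that some outcome works.

**Construction.** Let $V=\mathbb F_2^r$, $s=\lceil\sqrt r\rceil$ and $R=r+s$. Draw $v=(v_1,\dots,v_R)$ uniformly from $V^R$. Put $t=128\epsilon^{-2}\ln(21/\epsilon^4)$. Form $J\subseteq[R]$ by omitting each index independently with probability $t/R$. Let $G$ and $G'$ be the simple Cayley graphs generated by the nonzero $v_j$ with $j\in[R]$ and with $j\in J$, respectively. Then $G'=G-S$ for a set $S$ of edges.

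With probability at least $2/3-o(1)$, the following all hold:

- the $v_j$ are distinct and nonzero;
- at most $3t$ indices are omitted;
- the vectors $v_j$ with $j\in J$ span $V$.

Call this event $\mathscr E$. On $\mathscr E$, the graph $G$ is $R$-regular, $G'$ is connected, and $|S|\le3tm/R$. The cosets of the span of $v_1,\dots,v_{r-s}$ form a partition with modularity at least $(r-s)/R-2^{-s}=1-o(1)$.

**Spectral overlap.** Put

$$\lambda(x)=\frac1R\sum_j(-1)^{x\cdot v_j},\qquad\Lambda=\{x\ne0:\lambda(x)\ge\epsilon/4\}.$$

For a partition $\mathscr C$, let $\nu_{\mathscr C}(x)=\sum_{C\in\mathscr C}\widehat{1_C}(x)^2$. By Parseval's identity, $\sum_x\nu_{\mathscr C}(x)=1$. With $\mathbb E_{\mathscr A}$ denoting expectation over the algorithm's bits, define

$$\alpha_x=1_{x\in\Lambda}\sqrt{\mathbb E_{\mathscr A}\nu_{\mathscr A(G)}(x)},\qquad\beta_x=\sqrt{\mathbb E_{\mathscr A}\nu_{\mathscr A(G')}(x)},\qquad Y=\sum_{x\ne0}\alpha_x\beta_x.$$

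Here $\alpha_x$ is a function of $v$, while $\beta_x$ is a function of $J$ and $v_J=(v_j)_{j\in J}$. We show that $\mathbb EY$ is small.

Fix $x\ne0$, and obtain $v'$ from $v$ by redrawing the $v_j$ with $j\notin J$. The vector $y=(x\cdot v_j)_j$ is uniform on $\mathbb F_2^R$. The corresponding vector $y'$ is a $\rho$-correlated copy of $y$, with $\rho=1-t/R$.

Put $\tilde\alpha(y)=\mathbb E[\alpha_x^2\mid y]^{1/2}$. The law of $v$ given $(y,y')$ is its law given $y$, and likewise for $v'$. Applying Cauchy–Schwarz conditionally on $(y,y')$, and then (2),

$$\mathbb E\big[\mathbb E[\alpha_x\mid J,v_J]^2\big]=\mathbb E[\alpha_x(v)\alpha_x(v')]\le\langle\tilde\alpha,T_\rho\tilde\alpha\rangle\le\|\tilde\alpha\|_{1+\rho}^2.$$

The function $\tilde\alpha$ vanishes unless $\lambda(x)\ge\epsilon/4$. This is an event in $y$, of probability at most $e^{-\epsilon^2R/32}$ by Hoeffding's inequality. Hölder's inequality gives

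$$\|\tilde\alpha\|_{1+\rho}^2\le\big(e^{-\epsilon^2R/32}\big)^{\frac{1-\rho}{1+\rho}}\|\tilde\alpha\|_2^2\le e^{-\epsilon^2t/64}\,\mathbb E\alpha_x^2.$$

Both $\sum_x\mathbb E\alpha_x^2$ and $\sum_x\mathbb E\beta_x^2$ are at most $1$. Hence

$$\mathbb EY\le e^{-\epsilon^2t/128}\sum_{x\ne0}\sqrt{\mathbb E\alpha_x^2\;\mathbb E\beta_x^2}\le\epsilon^4/21.$$

By Markov's inequality, we can fix an outcome $(v,J)$ in $\mathscr E$ with $Y\le\epsilon^4/7$.

**Surviving communities.** Let $\mathscr C=\mathscr A(G)$ and $\mathscr C'=\mathscr A(G')$. Say that $C\in\mathscr C$ *survives* if some witness $C'\in\mathscr C'$ has $\operatorname{corr}(C,C')^2>\varphi+\epsilon$, where $\varphi=\varphi(C)$. In that case $\varphi+\epsilon<1$. Write $\sigma=\sigma(C)$ and $\sigma'=\sigma(C')$. By (1), $\sigma'\ge\sqrt\epsilon\,\sigma$.

Since $G$ is regular, $q(C)\le\sigma^2$ and

$$\varphi\sigma^2=\sum_{x\ne0}(1-\lambda(x))\widehat{1_C}(x)^2.$$

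So the Fourier mass of $u_C$ outside $\Lambda$ is at most $\varphi\sigma^2/(1-\epsilon/4)\le(\varphi+\epsilon/2)\sigma^2$. It follows that

$$\sum_{x\in\Lambda}\big|\widehat{1_C}(x)\widehat{1_{C'}}(x)\big|\ge\Big(\sqrt{\varphi+\epsilon}-\sqrt{\varphi+\epsilon/2}\Big)\sigma\sigma'\ge\frac{\epsilon^{3/2}}4\,q(C). \tag{8}$$

Bessel's inequality for the orthonormal functions $1_C/\sqrt{p(C)}$ gives, for each $C'$,

$$\sum_{C\in\mathscr C}(1-p(C))\operatorname{corr}(C,C')^2\le1.$$

Thus one $C'$ is a witness for at most $2/\epsilon+1\le3/\epsilon$ communities. Sum (8) over the survivors and apply Cauchy–Schwarz for each $x$:

$$\sum_{C\text{ survives}}q(C)\le7\epsilon^{-2}\sum_{x\in\Lambda}\sqrt{\nu_{\mathscr C}(x)\nu_{\mathscr C'}(x)}.$$

Under any coupling of the two runs, Cauchy–Schwarz bounds the expectation of the right side by $7\epsilon^{-2}Y\le\epsilon^2$. Markov's inequality completes the proof. ■

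## V. A robust detection algorithm

Let $A$ be the adjacency matrix of $G$, let $\mathbf w$ be the vector of node volumes, and put $Q=A/2m-\mathbf w\mathbf w^{\mathsf T}$. In this section, $\langle Q,X\rangle=\sum_{u,v}Q_{uv}X_{uv}$ and vector norms are Euclidean. We use the semidefinite relaxation of modularity from [16], whose feasible set is

$$\mathscr K=\{X\succeq0:\ X_{vv}=1,\ X_{uv}\ge0\text{ for all }u,v\}.$$

We regularize it by the von Neumann entropy $H(\rho)=-\operatorname{Tr}\rho\ln\rho$. This function is strictly concave, and $0\le H(X/n)\le\ln n$ on $\mathscr K$.

**Algorithm 1: SCD (Stable Community Detection)**

```
Data: Network G, integer k ≥ 1, parameter ε
Result: A partition of V
1. Draw independent standard Gaussian vectors z_1, ..., z_k in R^V.
2. Pin each node independently with probability ε, and give each
   pinned node a uniformly random label in {+,−}^k.
3. X ← the maximizer over K of <Q,X> + (ε / ln n) H(X/n).
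4. Give each unpinned node v the label
   (sign (X^{1/2} z_1)_v, ..., sign (X^{1/2} z_k)_v).
5. Return the label classes.
```

The square root in step 4 is the positive semidefinite one. The random choices in steps 1 and 2 do not depend on the edges, and they are reused when the network changes. Say that a graph $G'$ on $V$ *$\delta$-preserves* the output on $G$ if at most $\delta n$ nodes change label and every community $C$ satisfies $\operatorname{corr}(C,C')^2\ge1-\delta$, where $C'$ is the class with the same label in $G'$.

**Theorem 3.** *Fix $k\ge1$ and $\epsilon,\delta\in(0,1/2)$. SCD runs in polynomial time. There is a $c>0$ such that the following hold for every graph $G$ with $m\ge1$ edges and sufficiently many nodes.*

*(a) The expected modularity of the output is at least*

$$1-2^{-k}-(k+1)\sqrt{1-q^*(G)+\epsilon}-4\epsilon.$$

*For $k=2$ it is also at least $q^*(G)-0.423-5\epsilon$.*

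*(b) Each fixed graph obtained by adding or removing at most $cm/\ln n$ edges $\delta$-preserves the output with probability at least $1-\delta$.*

*(c) With probability at least $1-\delta$, all graphs obtained by adding or removing at most $c\sqrt m/\ln n$ edges $\delta$-preserve the output simultaneously.*

To compare this with Theorems 1 and 2, suppose a removal $\epsilon$-preserves the output. Any $(\varphi(C)+\epsilon)$-erased community then has $\varphi(C)\ge1-2\epsilon$, and such communities contribute at most $2\epsilon$ to the modularity. So the removal does not $\epsilon$-defeat the algorithm if the output has modularity above $3\epsilon$. This gives the last column of Table I.

The proof rests on the following estimate.

**Lemma 5.** *Let $G'$ differ from $G$ in at most $B\le m/2$ edges, and let $X,X'$ be the two maximizers. Put $\rho=X/n$ and $\rho'=X'/n$. Then*

$$\|\rho^{1/2}-\rho'^{1/2}\|_F^2\le\frac{2B\ln n}{\epsilon m}.$$

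*Proof:* The normalized adjacency matrices differ by at most $2B/m$ in entrywise $\ell_1$ norm. So do their marginals $\mathbf w$ and $\mathbf w'$. Hence $Q$ and $Q'$ differ by at most $6B/m$ in that norm. All entries of $X$ and $X'$ lie in $[0,1]$, so $\langle Q-Q',X-X'\rangle\le6B/m$.

Both maximizers are positive definite. Indeed, the identity matrix is feasible, and the entropy has infinite slope in its direction at any singular point. Adding the two first-order optimality conditions gives

$$\frac\epsilon{\ln n}\operatorname{Tr}\big[(\rho-\rho')(\ln\rho-\ln\rho')\big]\le\langle Q-Q',X-X'\rangle\le\frac{6B}m.$$

Let $(a_i,x_i)$ and $(b_j,y_j)$ be orthonormal eigenpairs of $\rho$ and $\rho'$. For $a,b>0$, Cauchy–Schwarz for integrals between $b$ and $a$ gives $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. The trace therefore equals

$$\sum_{i,j}(x_i\cdot y_j)^2(a_i-b_j)(\ln a_i-\ln b_j)\ge4\|\rho^{1/2}-\rho'^{1/2}\|_F^2.\qquad■$$

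*Proof of Theorem 3:* (a) The same-community matrix of any partition lies in $\mathscr K$, so $\langle Q,X\rangle\ge q^*(G)-\epsilon$. Pinning changes the probability that a given pair shares a label by at most $2\epsilon$. It therefore changes the expected modularity by at most $4\epsilon$.

Without pinning, nodes $u,v$ share a label with probability $f(X_{uv})$, where $f(x)=(1-\arccos(x)/\pi)^k$. The expected modularity is then

$$\mathbb E_{\rm edge}f(X_{uv})-\mathbb E_{\mathbf w\times\mathbf w}f(X_{uv}),$$

where the first pair is a uniform edge and the second consists of two independent samples from $\mathbf w$. On $[0,1]$, convexity gives $f(x)\le2^{-k}+x$. Also $f(x)\ge1-k\sqrt{1-x}$.

Put $d=1-\langle Q,X\rangle$. Both $\mathbb E_{\rm edge}(1-X_{uv})$ and $\mathbb E_{\mathbf w\times\mathbf w}X_{uv}$ are nonnegative, and they sum to $d$. By Jensen's inequality, the expected modularity without pinning is at least $1-k\sqrt d-2^{-k}-d$. This proves the first bound when $d\le1$. When $d>1$ that bound is below $-1$ and holds trivially.

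For $k=2$, the concave function $\cos\vartheta-(1-\vartheta/\pi)^2$ on $[0,\pi/2]$ has maximum $0.1720\ldots$. So $f(x)\ge x-0.173$, which gives the second bound.

(b) and (c). Put $\mu_0=\epsilon2^{-k-1}$ and $\delta'=\delta\mu_0/2$. For large $n$, with probability at least $1-\delta/3$, every label has at least $\mu_0n$ pinned nodes. Every community then has $\sigma(C)^2\ge\mu_0/2$. If at most $\delta'n$ nodes change label, $u_C-u_{C'}$ has mean square at most $\delta'$, so

$$1-\operatorname{corr}(C,C')^2\le\delta'/\sigma(C)^2\le\delta.$$

It thus suffices to show that at most $\delta'n$ nodes change label.

Put $a=\delta\delta'/(6k)$. Each $(X^{1/2}z_i)_v$ is a standard Gaussian. By Markov's inequality, with probability at least $1-\delta/3$, at most $\delta'n/2$ nodes have $|(X^{1/2}z_i)_v|\le a$ for some $i$. This event does not involve $G'$.

Let $\Xi=\rho^{1/2}-\rho'^{1/2}$. Any other node changes label only if $\sqrt n\,|(\Xi z_i)_v|>a$ for some $i$. The fraction of such nodes is at most

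$$a^{-2}\sum_{i=1}^k\|\Xi z_i\|^2. \tag{9}$$

Let $B$ be the integer edge budget and put $s^2=2B\ln n/(\epsilon m)$. By Lemma 5, the function $z\mapsto\|\Xi z\|$ is $s$-Lipschitz and has mean at most $s$. Gaussian concentration gives

$$\Pr\big[\|\Xi z_i\|>s(1+u)\big]\le e^{-u^2/2}.$$

For (b), take $u^2=2\ln(3k/\delta)$. With probability at least $1-\delta/3$, (9) is $O(B\ln n/m)$.

For (c), there are at most $n^{2B}$ graphs $G'$. Take $u^2=2\ln(3k/\delta)+4B\ln n$ and apply a union bound. With probability at least $1-\delta/3$, (9) is $O(B^2\ln^2n/m)$ for all of them.

The implied constants depend only on $k,\epsilon,\delta$. In both cases, a small enough $c$ makes (9) at most $\delta'/2$.

Finally, step 3 maximizes a strongly concave function over a semidefinite set, and the ellipsoid method solves it deterministically to inverse-polynomial accuracy. At sufficient accuracy, the numerical errors add only inverse-polynomial terms to $s$ and to the other estimates. These are absorbed by the slack in the bounds above. ■

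## VI. Related work

The closest work is [2], which posed the problem for an arbitrary algorithm and studied it by heuristics and experiments. Karrer et al. [15] measured the response of communities to random perturbations, and Good et al. [12] documented the many near-optimal partitions of modularity. Waniek et al. [24] designed heuristics for hiding a community. Jia et al. [14] certify by randomized smoothing that a given set of nodes stays together or apart. Their certified radius depends on the instance. Ackerman and Moore [1] prove an axiomatic impossibility result for metric clustering under perturbations of all distances.

In stochastic block models above the Kesten–Stigum threshold, recovery survives the corruption of a constant fraction of the edges [8], [20]. Our results show that high modularity alone cannot support such a guarantee.

The setting of Theorem 2 corresponds to sensitivity in the sense of Varma and Yoshida [23]. Peng and Yoshida [22] bound the average sensitivity of spectral clustering in terms of a spectral gap. Polynomial and linear sensitivity lower bounds are known for approximating constraint satisfaction problems [10], [11], [25]. For Max Cut, the polynomial bound of [11] concerns ratios close to one. Our attacks make no assumption on the approximation ratio and decorrelate whole communities. We know of no earlier bounds of the kinds in Table I for general community detection.

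Several ingredients are borrowed. The relaxation, its hyperplane rounding and the analysis behind Theorem 3(a) follow [9], [16]. Regularizing a relaxation and then rounding with shared randomness is an established route to stability [18]. Low-sensitivity algorithms near the Goemans–Williamson ratio have also been obtained for Max Cut (see the discussion in [10]). Theorem 3(c) adds a guarantee that holds when the attacker knows the randomness.

The noisy cube with a symmetry group appears in the integrality gaps of Khot and Vishnoi [17]. Square-root attacks are familiar from collective coin flipping [4] and from concentration arguments in adversarial learning [19]. Topological obstructions to stable choice go back to Chichilnisky [7] and have been applied to replicable learning [6].

## VII. Conclusion

No detection algorithm that finds highly modular partitions has communities that survive a constant fraction of edge removals on every highly modular network. In the worst case, a deterministic algorithm is defeated by a constant number of edges. Randomness that the attacker can see raises the best possible strength to between $\sqrt m/\log n$ and $\sqrt m$. Hidden randomness raises it to $\Theta(m/\log n)$.

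These are worst-case statements about partitions. They do not assert that a particular real network is fragile, and they do not give an efficient method for finding the edges. We have not closed the logarithmic gap between Theorems 1(b) and 3(c). It also remains open how close to the optimal modularity an algorithm can come while keeping the strength of Theorem 3.
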